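# One at a Time, Please: Wisdom of Crowds When Jurors Take Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the evidence-sampling model of Bauer and Haret when dissenters take turns, with a new vote after each disclosed item and ties going to a fixed default. If agents hold disjoint evidence, the verdict does not depend on the order of speakers, and we give it in closed form. We then prove a jury theorem for $n$ agents who each sample $k$ out of $m$ items, a fraction $p>1/2$ of which supports the better alternative. It applies for fixed $k$, all but finitely many $p$, and $n,m\to\infty$. If $n/m$ is large enough, the better alternative wins exactly when $p^k<1/2$. If $n/m$ is small enough, the verdict oscillates with $k$: for irrational $p$ it is correct on a set of $k$ of density $(5-4p)/6$, which is below one half and decreases as the case gets stronger. Finally, in a Gaussian limit with fixed individual accuracy, the accuracy of an odd-sized jury tends to $1/2$ as the jury grows.

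## 1 Introduction

Most deliberative bodies ask their members to speak one at a time. Part of the reason is fairness, but there is an epistemic hope as well. If every point can be answered before the next one is made, no faction can overwhelm the room, and the side with the better case should be the last to run out of things to say.

A recent model of Bauer and Haret [3] shows what can happen without such a rule. Agents sample evidence about two alternatives and vote, and those who lose the vote publish everything they have for their side. In a large group, unless each agent has sampled more items than exist in favor of the worse alternative, the first wave of disclosure leaves the better one with no supporters. A correct majority turns into a wrong verdict in a single round.

Taking turns looks like the obvious remedy. However, it also changes what is being contested. The floor passes back and forth whenever the majority changes, and it is not clear that the side that lasts longer is the side with more evidence.

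In this paper we keep the agents, the evidence and the motive for speaking of [3], and let dissenters disclose one item at a time. Our question is: which side runs out first?

**Contributions.** We show that, when agents hold disjoint evidence, the debate settles around the private evidence of the median agent. Each side can spend only what separates its members from that agent. This gives an exact formula for the verdict, valid for every order of speakers (Proposition 1).

We use this to prove a jury theorem (Theorem 1). Each agent samples a fixed number $k$ of items from a large pool, in which a share $p$ supports the better alternative; for each $k$ we exclude finitely many $p$. If agents sufficiently outnumber the items, the remedy works as soon as $p^k<1/2$. If items sufficiently outnumber the agents, the verdict of a large jury is the sign of an explicit quantity $\Gamma(k,p)$.

That quantity has little to do with which alternative is better (Theorem 2). For irrational $p$, it gives the right verdict for a set of $k$ of density
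$$\frac{5-4p}{6}<\frac12 .$$
For the 60:40 split used in simulations in [3], and all large $k$, it gives the right verdict if and only if $k\equiv3$ or $4 \pmod 5$. A vote without any discussion would be right for every $k$.

Lastly, we let samples grow, within a much larger pool, while individual accuracy stays fixed. In this limit the accuracy of a jury of odd size $n$ is $1/2+\Theta(n^{-1/2})$, and we find the constant (Theorem 3). This remains true if several dissenters each disclose one item per round, and if the speakers are picked by a chair who knows the truth.

**Related Literature.** Gradual disclosure by agents who want to move the group is not our idea. Ding and Pivato [8] show that it improves decisions only under conditions on the decision rule, the group size and the presence of neutral agents. Chingoma and Haret [5] compare simultaneous and sequential protocols, show that they can fail, and obtain guarantees under restrictions on the amounts of evidence. The possibility of failure is therefore known. What we add is the outcome in closed form and its probability under random sampling, which to our knowledge have not been determined for such protocols. The sampling model comes from [3], which treats unrestricted disclosure with the pool held fixed.

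Dietrich and Spiekermann [7] identify the overcounting of widely shared evidence as one way for deliberation to do harm. The failure found here occurs even when no two agents start with an item in common. The order of speakers matters in several other models [1,10,13]; its irrelevance here is reminiscent of chip-firing games [4]. Our analysis of the binomial distribution near its mean uses a classical expansion [9], in the manner of Janson [11].

**Outline.** Section 2 describes the protocol. Section 3 builds up to the jury theorem, and Section 4 asks whether it helps if agents sample more. Section 5 concludes. All proofs are in the Appendix.

## 2 Model

Agents and evidence are as in [3]. A set $N=\{1,\dots,n\}$ of *agents* chooses between *alternatives* $a$ and $b$. The pool $E$ has $m$ *evidence items*. The $\ell>m/2$ items in $A\subseteq E$ support $a$, which is the better alternative, and those in $B=E\setminus A$ support $b$. Each agent $i$ independently draws a uniformly random $k$-element set $E_i\subseteq E$.

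The *public evidence* after round $t$ is $\mathit{PE}^t$, with $\mathit{PE}^0=\emptyset$. Agent $i$ votes for the alternative with more items in $E_i\cup\mathit{PE}^t$, and abstains if the counts are equal. The *collective decision* $\mathit{Vote}^t(n)$ is the alternative with more votes. In [3] a tied vote ends the discussion. Since a slow debate may well pass through a tie, we instead award ties to a *default* alternative fixed in advance. Our results hold for either default.

An agent *dissents* if they vote against the collective decision. A dissenter is *eligible* if they hold a non-public item that supports their vote. In each round a *chair* picks between $1$ and $q$ eligible agents, and each of them makes one such item public. Deliberation *terminates* when no one is eligible. Unless we say otherwise, $q=1$.

A *run* is any sequence of such choices of speakers and items, continued until termination. We write $\mathit{Vote}^*(n)=x$ if *every* run terminates with decision $x$. Statements about $\mathit{Vote}^*(n)$ thus cover random, benevolent and malicious chairs alike.

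Two quantities determine the votes. The *balance* of agent $i$ and the *bar* are
$$z_i^t=|(E_i\setminus \mathit{PE}^t)\cap A|-|(E_i\setminus \mathit{PE}^t)\cap B|,\qquad \theta^t=|\mathit{PE}^t\cap B|-|\mathit{PE}^t\cap A| .$$
Agent $i$ votes according to the sign of $z_i^t-\theta^t$: for $a$ if it is positive and for $b$ if it is negative. Disclosing an item for $b$ raises both the speaker's balance and the bar by one. Disclosing an item for $a$ lowers both by one. We write $z_i=z_i^0$, $y_i=|E_i\cap B|$ and $x^+=\max\{x,0\}$.

**Example 1.** Five agents hold disjoint sets of five items each, with 15 items for $a$ and 10 for $b$ in total. Their initial balances, and one run, are shown in Table 1.

| $t$ | Speaker (item for) | Balances | Bar | Votes $a:b$ | Decision |
|---|---|---|---|---|---|
| 0 | | $3,3,1,1,-3$ | 0 | 4 : 1 | $a$ |
| 1 | 5 ($b$) | $3,3,1,1,-2$ | 1 | 2 : 1 | $a$ |
| 2 | 5 ($b$) | $3,3,1,1,-1$ | 2 | 2 : 3 | $b$ |
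| 3 | 1 ($a$) | $2,3,1,1,-1$ | 1 | 2 : 1 | $a$ |
| 4 | 5 ($b$) | $2,3,1,1,0$ | 2 | 1 : 3 | $b$ |
| 5 | 2 ($a$) | $2,2,1,1,0$ | 1 | 2 : 1 | $a$ |
| 6 | 5 ($b$) | $2,2,1,1,1$ | 2 | 0 : 3 | $b$ |

*Table 1. A lone dissenter outlasts a correct majority. After round 6 no one dissents.*

Only two of the 15 items for $a$ are ever heard. Agents 3 and 4 hold six of them, but they never vote against the decision and so never speak. Note also that the bar soon gets trapped between two adjacent values. This is the key to what follows.

## 3 A Jury Theorem in Two Regimes

We first describe the debate for given evidence sets, and then let the sets be random.

**The pivot.** Call an agent *isolated* if their initial set is disjoint from everyone else's. Let $I$ be the set of isolated agents and $r=n-|I|$. An integer $h$ is a *pivot* if, however the $r$ other agents vote:

- the decision is $a$ when each $i\in I$ votes according to the sign of $z_i-h$;
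- the decision is $b$ when each $i\in I$ votes according to the sign of $z_i-h-1$.

If $r=0$ there is exactly one pivot. It is the highest bar at which $a$ would win with the initial balances, which is essentially their median. The next result says that the debate cannot move it.

**Lemma 1.** *If $h$ is a pivot, then for every $q$, every run and every round $t$:*

*(a) an isolated agent with $z_i\le h$ has disclosed only items for $b$, and $z_i\le z_i^t\le h$; an isolated agent with $z_i\ge h+1$ has disclosed only items for $a$, and $h+1\le z_i^t\le z_i$;*

*(b) $\mathit{Vote}^t(n)=a$ if and only if $\theta^t\le h$.*

Intuitively, speaking pulls an agent's balance towards the pivot, but never across it.

**The contest.** With $q=1$ and $h\ge0$, the bar climbs to $h$ and then alternates between $h+1$ and $h$ for as long as there are speakers. What the two sides can spend is measured by their *reserves*:
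$$R_a=\sum_{i\in I}(z_i-h-1)^+,\qquad R_b(j)=\sum_{i\in I}\min\{y_i,(j-z_i)^+\}.$$

**Lemma 2.** *Let $q=1$ and let $h\ge0$ be a pivot. The final bar $\theta$ of any run lies in $\{0,\dots,h+1\}$, and:*

*(a) if $\theta<h$, then $a$ wins and $R_b(\theta)\le\theta$;*

*(b) if $\theta=h$, then $a$ wins and $R_b(h)\le h+R_a+kr$;*

*(c) if $\theta=h+1$, then $b$ wins and $R_b(h)>h+R_a-kr$.*

The term $kr$ accounts for all the items held by agents who are not isolated. When it vanishes, we get an exact answer.

**Proposition 1.** *Let $q=1$, let the sets $E_i$ be pairwise disjoint, and let $h$ be the pivot. All runs terminate with the same decision. If the initial decision is $a$, then $\mathit{Vote}^*(n)=b$ if and only if*
$$R_b(j)>j\ \text{ for all } 0\le j<h,\qquad\text{and}\qquad R_b(h)>h+R_a .$$
*If the initial decision is $b$, the same holds with the alternatives exchanged.*

The first condition says that the minority can push the bar up to the pivot. The second says that it then has more left than its opponents. In Example 1 we have $h=1$, $R_b(0)=3$, $R_b(1)=4$ and $R_a=2$, so no chair could have saved $a$.

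**Fewer agents than items.** Fix $k\ge1$ and $p\in(1/2,1)$, and let $m\to\infty$ with $\ell/m\to p$. In the limit an agent draws $X\sim\mathrm{Binomial}(k,p)$ items for $a$ and $Y=k-X$ items for $b$, with balance $Z=X-Y$. Let
$$D(j)=\Pr[Z>j]-\Pr[Z<j].$$
This function is non-increasing, with $D(0)>0>D(k)$. Since $D(0)>0$, the initial vote of a large jury is correct with high probability.

Let $h=h(k,p)$ be the largest integer with $D(h)>0$. The expected difference in reserves, per agent, is
$$\Gamma(k,p)=\mathbb E\big[(Z-h-1)^+\big]-\mathbb E\big[\min\{Y,(h-Z)^+\}\big].$$
We call $(k,p)$ *regular* if $D(h+1)<0$ and $\Gamma(k,p)\neq0$.

**Lemma 3.** *For each $k$, the pair $(k,p)$ is regular for all but finitely many $p$. Moreover,*
$$\Gamma(k,p)=k(2p-1)-h-\Pr[Z>h]+\mathbb E\big[(h-X)^+\big].$$

The advantage of $a$ enters through the mean balance $k(2p-1)$, and is at once cancelled by the median $h$. What remains decides the debate.

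**Proposition 2.** *If $(k,p)$ is regular, there is $c>0$ with the following property. Let $n\to\infty$ with $\ell/m\to p$ and $n\le cm$. Then, with probability tending to $1$, $\mathit{Vote}^*(n)=a$ if $\Gamma(k,p)>0$ and $\mathit{Vote}^*(n)=b$ if $\Gamma(k,p)<0$.*

Evidence sets may overlap here, but only for a small fraction of the agents. The proof also shows that, with high probability, no run contains a tied vote. The proposition therefore holds under the tie convention of [3] as well.

**More agents than items.** When there are many agents per item, the supporters of $a$ cannot be worn down. The sides disclose at the same pace, so plenty of items for $a$ remain private, and some agents hold nothing else. These agents vote for $a$ unless the bar reaches $k$.

**Proposition 3.** *If $p^k\ne1/2$, there is $C>0$ with the following property. Let $m\to\infty$ with $\ell/m\to p$ and $n\ge Cm$. Then, with probability tending to $1$, $\mathit{Vote}^*(n)=a$ if $p^k<1/2$ and $\mathit{Vote}^*(n)=b$ if $p^k>1/2$.*

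If $p^k>1/2$, most agents have seen only items for $a$. They keep winning the vote, and so stay silent, until the bar reaches $k$ and they all lose their conviction together.

The two propositions give our jury theorem.

**Theorem 1.** *Let $q=1$ and fix $k\ge1$. For all but finitely many $p\in(1/2,1)$ there are constants $c,C>0$, depending on $k$ and $p$, such that the following holds with probability tending to $1$ as $n,m\to\infty$ with $\ell/m\to p$:*

*(a) if $n\le cm$, then $\mathit{Vote}^*(n)=a$ when $\Gamma(k,p)>0$, and $\mathit{Vote}^*(n)=b$ otherwise;*

*(b) if $n\ge Cm$, then $\mathit{Vote}^*(n)=a$ when $p^k<1/2$, and $\mathit{Vote}^*(n)=b$ otherwise.*

## 4 Diligent Agents

In regime (b) a little effort is enough. For $p=0.6$ any fixed $k\ge2$ works, whereas unrestricted disclosure fails for all odd $k\le0.4m$ [3]. Is there a level of effort that suffices in regime (a)?

**A fixed share of evidence.** Table 2, computed from Lemma 3, suggests that there is not.

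| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $h$ | 0 | 0 | 0 | 0 | 1 | 1 | 1 | 1 | 1 | 2 |
| $\Gamma$ | −.400 | .040 | −.048 | .325 | −.327 | −.340 | −.018 | .007 | .318 | −.380 |
| Verdict | $b$ | $a$ | $b$ | $a$ | $b$ | $b$ | $b$ | $a$ | $a$ | $b$ |

*Table 2. The verdict of a large jury in regime (a), for $p=0.6$.*

Call $k$ *good* for $p$ if $(k,p)$ is regular and $\Gamma(k,p)>0$, and *bad* if it is regular and $\Gamma(k,p)<0$. By Proposition 2, a large jury in regime (a) is right for good $k$ and wrong for bad $k$. We write $\{x\}$ for the fractional part of $x$.

**Theorem 2.** *Fix $p\in(1/2,1)$ and $\varepsilon>0$, and let $d=2p-1$. Let $k$ be sufficiently large, with $\{kd\}$ at distance at least $\varepsilon$ from both $1/2$ and $1-d/3$. Then $k$ is good if*
$$\frac12<\{kd\}<1-\frac d3,$$
*and bad otherwise. In particular:*

*(a) if $p$ is irrational, the good $k$ have natural density $(5-4p)/6$ and the bad $k$ have natural density $(1+4p)/6$;*

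*(b) if $p=3/5$, a sufficiently large $k$ is good if $k\equiv3$ or $4\pmod5$, and bad otherwise.*

Intuitively, $a$ wins when the mean balance $kd$ lies above $h+1/2$, the midpoint of the two values between which the bar alternates. If mean and median coincided, rounding would make this happen half of the time. But evidence that favors $a$ gives the balances a longer tail on the side of $b$. This puts the interpolated median about $d/3$ above the mean, and costs $a$ a further share $d/3$ of the values of $k$.

**A fixed individual accuracy.** Theorem 2 lets the jury grow before the samples do. We now take the limits in the other order, where rounding plays no role. Here we can allow any number $q$ of speakers per round. Let $T=\sum_i z_i$, and let $M$ be the median of the initial balances.

**Proposition 4.** *Let $n\ge3$ be odd and let the sets $E_i$ be pairwise disjoint, with $\min_i z_i<0<\max_i z_i$. Suppose every agent holds at least $\max_i z_i-\min_i z_i$ items for each alternative. Then, for every $q$:*

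*(a) if $T-(n-1)M>(n-1)q$, then $\mathit{Vote}^*(n)=a$;*

*(b) if $T-(n-1)M<-(n-1)q$, then $\mathit{Vote}^*(n)=b$.*

A group that pooled its evidence would follow the sign of $T$, giving weight $1$ to every agent's balance. The debate does the same for all agents but one. The median agent, who decides the initial vote, gets weight $-(n-2)$.

Let $\Phi$ be the standard normal distribution function. In the next result each agent is initially correct with probability tending to $\Phi(\mu)>1/2$, as in the setting of the Condorcet Jury Theorem.

**Theorem 3.** *Fix $\mu>0$, an odd $n\ge3$ and any $q\le n$. Let $k\to\infty$ with $m/k^2\to\infty$ and $\sqrt k\,(2\ell/m-1)\to\mu$. Then $\Pr[\mathit{Vote}^*(n)=a]$ tends to a limit $\mathrm{Acc}_n(\mu)$ that does not depend on $q$, and $\Pr[\mathit{Vote}^*(n)=b]$ tends to $1-\mathrm{Acc}_n(\mu)$. As $n\to\infty$ through odd values,*
$$\mathrm{Acc}_n(\mu)=\frac12+\frac{\mu}{\sqrt{\pi(\pi-2)\,n}}+o\big(n^{-1/2}\big).$$

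Thus, in this limit, a large jury whose members are each right 99% of the time does barely better than a coin, whoever chairs it.

## 5 Discussion

Taking turns does repair the failure found by Bauer and Haret when agents far outnumber the items of evidence and $p^k<1/2$. A committee facing a complex question is arguably in the opposite position, with many more relevant facts than members. Our results show that the first case is a poor guide to the second. With $p=0.6$ and $k=5$, for instance, the same protocol is right with high probability in one regime and wrong with high probability in the other.

The source of the trouble is that agents speak only when they are losing the vote. The majority's evidence then counts only insofar as it exceeds that of the median agent, and the part that reflects the real advantage of $a$ goes unspoken. This fits the importance that Ding and Pivato [8] attach to neutral agents: if $M=0$, the expression in Proposition 4 is just the pooled evidence $T$.

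Our agents, like those of [3], count items and draw no inferences from the votes they observe. More sophisticated agents might do better. Within the model, we have not determined what happens for $cm<n<Cm$, and our constants depend on $k$ and $p$. It would be interesting to know whether there is a sharp threshold in $n/m$ when speakers are picked at random, and how much power the chair has in this range.

## Appendix

Given a pivot $h$, call an isolated agent *low* if $z_i\le h$ and *high* if $z_i\ge h+1$. The balance of an isolated agent changes only when that agent speaks.

**Proof (Lemma 1).** Claim (a) holds at $t=0$. We show that (a) at $t$ implies (b) at $t$ and (a) at $t+1$.

By (a), every isolated agent, low or high, satisfies
$$\operatorname{sgn}(z_i^t-h)\ge\operatorname{sgn}(z_i-h),\qquad \operatorname{sgn}(z_i^t-h-1)\le\operatorname{sgn}(z_i-h-1).\tag{1}$$
If $\theta^t\le h$, each isolated agent's vote is therefore at least as favorable to $a$ as $\operatorname{sgn}(z_i-h)$. Majority rule with a fixed default is monotone, so the decision is $a$ by the definition of a pivot. If $\theta^t\ge h+1$, the second inequality gives decision $b$ in the same way. This proves (b).

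If $\theta^t\le h$, an isolated speaker in round $t+1$ votes for $b$, so $z_i^t\le\theta^t-1\le h-1$. By (a) this agent is low. They disclose one item for $b$, and their balance rises to at most $h$. If $\theta^t\ge h+1$, an isolated speaker has $z_i^t\ge h+2$ and is high. They disclose one item for $a$, and their balance falls to at least $h+1$. So (a) holds at $t+1$. ∎

**Proof (Lemma 2).** By Lemma 1(b), a round raises the bar by one if it is at most $h$, and lowers it by one otherwise. The bar thus follows an initial segment of the sequence $0,1,\dots,h,h+1,h,h+1,\dots$, and the winners are as stated.

Let $u_a$ and $u_b$ be the final numbers of public items for $a$ and $b$, so that $u_b-u_a=\theta$. The agents outside $I$ hold at most $kr$ items, so Lemma 1(a) gives
$$u_a\le R_a+kr,\qquad u_b\le R_b(h)+kr.\tag{2}$$

Suppose $\theta\le h$. At termination no one is eligible. Hence each isolated agent with $z_i<\theta$ has either reached a balance of at least $\theta$ or disclosed all of their $y_i$ items for $b$. It follows that $u_b\ge R_b(\theta)$. If $\theta<h$, then $u_a=0$ and $u_b=\theta$, which gives (a). If $\theta=h$, then $u_b=h+u_a$, and (2) gives (b).

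Suppose $\theta=h+1$. An agent voting for $a$ would have a positive balance, hence a non-public item for $a$, and would be eligible. So every high agent has final balance $h+1$, and $u_a\ge R_a$. Since $u_b=h+1+u_a$, (2) gives (c). ∎

**Proof (Proposition 1).** By symmetry we may assume that the initial decision is $a$, that is, $h\ge0$. (Lemmas 1 and 2 do not use $\ell>m/2$.) We have $r=0$. If the two conditions hold, cases (a) and (b) of Lemma 2 are impossible, so every run ends with $b$.

Conversely, suppose some run ends with $b$. Lemma 2(c) gives $R_b(h)>h+R_a$. For $0\le j<h$, the first $j+1$ rounds of this run are disclosures for $b$ made at bars at most $j$. Each of them leaves its speaker with balance at most $j$. Agent $i$ thus accounts for at most $\min\{y_i,(j-z_i)^+\}$ of them, and $R_b(j)\ge j+1$. So both conditions hold. In particular, if one run ends with $b$, all do. ∎

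**Proof (Lemma 3).** For fixed $j\in\{1,\dots,k\}$, $D(j)$ is a polynomial in $p$ with value $-1$ at $p=0$. For fixed $h\in\{0,\dots,k-1\}$, the expression defining $\Gamma$ is a polynomial in $p$ with value $-k$ at $p=0$. If $(k,p)$ is not regular, then $p$ is a root of one of these $2k$ non-zero polynomials.

Since $Z$ is an integer and $Z+Y=X$, we have
$$(Z-h-1)^+=(Z-h)^+-\mathbf 1[Z>h],\qquad \min\{Y,(h-Z)^+\}=(h-Z)^+-(h-X)^+ .$$
Subtracting and taking expectations gives the formula, as $\mathbb E[Z]=k(2p-1)$. ∎

**Proof (Proposition 2).** Let $h=h(k,p)$ and $\Gamma=\Gamma(k,p)$. Choose
$$0<\delta<\min\Big\{\frac{D(h)}2,\ \frac{-D(h+1)}2,\ \frac{|\Gamma|}{2k},\ \Pr[Z<0]\Big\},\qquad c=\frac{\delta}{2k^2}.$$

We first bound $r$. Two given agents share an item with probability at most $k^2/m$, so $\mathbb E[r]\le n^2k^2/m\le\delta n/2$. Deleting an agent $i$ lowers $r$ by between $0$ and $k+1$, because each agent who becomes isolated shared with $i$ an item that no third agent holds. Replacing one set $E_i$ therefore changes $r$ by at most $k+1$. By the bounded differences inequality [12],
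$$\Pr[r>\delta n]\le\exp\Big(-\frac{\delta^2n}{2(k+1)^2}\Big)\to0 .$$

The $z_i$ are independent, and their common law tends to that of $Z$ because $m\to\infty$. By Chebyshev's inequality, $\frac1n\sum_{i\in N}f(z_i)\to\mathbb E[f(Z)]$ in probability for every fixed function $f$ on $\{-k,\dots,k\}$. The following three statements thus hold with probability tending to $1$.

First,
$$\sum_{i\in I}\operatorname{sgn}(z_i-h)\ge nD(h)-\delta n-o(n)>r,$$
and likewise $\sum_{i\in I}\operatorname{sgn}(z_i-h-1)<-r$. So $h$ is a pivot. By (1), no vote in any run is tied.

Second, for $0\le j<h$,
$$R_b(j)\ge|\{i\in I:z_i<0\}|\ge n\Pr[Z<0]-\delta n-o(n)>j .$$
This excludes case (a) of Lemma 2.

Third, since $y_i=(k-z_i)/2$, we can write $R_a-R_b(h)=\sum_{i\in I}f(z_i)$ for a function $f$ with $|f|\le k$ and $\mathbb E[f(Z)]=\Gamma$. Hence
$$|R_a-R_b(h)-n\Gamma|\le k\delta n+o(n).$$

Case (b) of Lemma 2 now requires $\Gamma\ge-2k\delta-o(1)$, and case (c) requires $\Gamma\le2k\delta+o(1)$. As $2k\delta<|\Gamma|$, every run is in case (b) if $\Gamma>0$, and in case (c) if $\Gamma<0$. ∎

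**Proof (Proposition 3).** Choose
$$0<\delta<\min\{|p^k-1/2|,\ (2p-1)^k,\ (1-p)^k\},\qquad C=\delta^{-2}.$$
For $S\subseteq E$, let $f_S(j)$ be the fraction of agents whose balance is at least $j$ when the public evidence is $S$. By Hoeffding's inequality and a union bound, the probability that $|f_S(j)-\mathbb E[f_S(j)]|>\delta$ for some $S$ and some $-k<j\le k$ is at most
$$4k\,2^m e^{-2\delta^2n}\le 4k\,(2e^{-2})^m\to0 .$$
Assume this does not happen. The estimates then apply to every state of every run.

We may compute $\mathbb E[f_S(j)]$ as if the $k$ items were drawn with replacement, at the cost of an error of at most $k^2/m$. Write $\alpha=|A\setminus S|/m$. All $o(1)$ terms below are uniform in $S$.

*Case $p^k<1/2$.* Here $k\ge2$. Consider any $S$ with bar $k-1$. Then $|S|=2|S\cap A|+k-1$, so $|S|/m=2(p-\alpha)+o(1)$. A balance of $k$ requires $k$ items from $A\setminus S$. A balance of $k-1$ requires $k-1$ such items and one item from $S$. The vote margin of $a$, divided by $n$, is therefore
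$$f_S(k)+f_S(k-1)-1\le2\big(\alpha^k+k\alpha^{k-1}(p-\alpha)\big)-1+2\delta+o(1).$$
By the convexity of $x\mapsto x^k$, the bracket is at most $p^k$. So the margin is negative for large $m$. The decision at bar $k-1$ is thus always $b$, and the bar never exceeds $k-1$.

The bar never falls below $-k-1$ either, since at that value everyone votes for $a$. Every public set $S$ in a run therefore has $|S\cap A|\le m-\ell+k+1$, so that $\alpha\ge2p-1-o(1)$. Hence
$$f_S(k)\ge(2p-1)^k-\delta-o(1)>0 .$$
At every round, then, some agent has balance $k$. This agent votes for $a$ and holds non-public items for $a$, so no run can terminate with decision $b$.

*Case $p^k>1/2$.* Let $|S|\le k$. A fraction at least $p^k-\delta-o(1)>1/2$ of the agents have balance $k$, and a fraction at least $(1-p)^k-\delta-o(1)>0$ have balance $-k$. By induction, each of the first $k$ rounds starts with decision $a$ and an eligible dissenter, and raises the bar by one. At bar $k$ no one votes for $a$ and someone votes for $b$. The run terminates there with $b$. ∎

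**Proof (Theorem 1).** Exclude the finitely many $p$ for which $(k,p)$ is not regular (Lemma 3), as well as $p=2^{-1/k}$. Then apply Propositions 2 and 3. ∎

**Proof (Theorem 2).** We use the Edgeworth expansion for lattice distributions [9, Section XVI.4, Theorems 1 and 2]. Let $Z$ be a sum of $k$ independent copies of a lattice variable with mean $d$, variance $\sigma^2>0$ and finite third central moment $\mu_3$. Let $x=(j-kd)/(\sigma\sqrt k)$. Then
$$\Pr[Z<j]+\tfrac12\Pr[Z=j]=\Phi(x)+\frac{\mu_3}{6\sigma^3\sqrt k}(1-x^2)\Phi'(x)+o(k^{-1/2}),$$
uniformly over all $j$ that are points of the lattice of $Z$ or midpoints between adjacent points.

Our summands take the values $\pm1$, so the lattice has span $2$ and every integer $j$ qualifies. We have $\sigma^2=1-d^2$ and $\mu_3=-2d\sigma^2$, and the left-hand side equals $(1-D(j))/2$. Uniformly over integers $j$ with $|j-kd|\le2$, we obtain
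$$D(j)=\frac{2}{\sigma\sqrt{2\pi k}}\Big(kd+\frac d3-j+o(1)\Big).$$
By the assumption on $\{kd\}$, the number $kd+d/3$ is at distance at least $\min\{\varepsilon,d/3\}$ from every integer. Since $D$ is non-increasing, for large $k$ we get
$$h=\lfloor kd+d/3\rfloor\qquad\text{and}\qquad D(h+1)<0 .$$

As $|h-kd|\le1$, the central limit theorem gives $\Pr[Z>h]\to1/2$. Also $h\le kp-k(1-p)+1$, so $\mathbb E[(h-X)^+]\le k\Pr[X<h]\to0$ by Hoeffding's inequality. Lemma 3 now gives
$$\Gamma(k,p)=kd-h-\tfrac12+o(1)=\begin{cases}\{kd\}-\frac12+o(1)&\text{if }\{kd\}<1-d/3,\\[2pt] \{kd\}-\frac32+o(1)&\text{if }\{kd\}>1-d/3.\end{cases}$$
Since $|\{kd\}-1/2|\ge\varepsilon$, this is non-zero for large $k$ and has the stated sign.

(a) For irrational $d$, the sequence $\{kd\}$ is equidistributed in $[0,1)$ by Weyl's theorem. The excluded values of $k$ have density at most $4\varepsilon$, and $\varepsilon$ is arbitrary. So the good $k$ have density $1/2-d/3=(5-4p)/6$, and the bad $k$ have the complementary density.

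(b) Here $d=1/5$. The values $0,1/5,2/5,3/5,4/5$ all avoid the endpoints of the interval $(1/2,14/15)$, and exactly the last two lie in it. ∎

**Proof (Proposition 4).** More than half of the initial balances exceed $M-1$, and more than half are below $M+1$. The pivot thus satisfies $h\in\{M-1,M\}$.

Every dissenter is eligible. Indeed, by Lemma 1, a dissenter voting for $b$ is low and has disclosed $z_i^t-z_i<h-z_i\le M-z_i$ items. A dissenter voting for $a$ is high and has disclosed $z_i-z_i^t<z_i-h-1\le z_i-M$ items. By assumption, neither has run out.

Since the sets are disjoint, each disclosed item changes the bar and exactly one balance, by the same amount. Hence $\sum_i z_i^t-\theta^t=T$ for all $t$.

Suppose a run terminates with decision $a$ and bar $\theta$. No one dissents, so all final balances are at least $\theta$, and $T\ge(n-1)\theta$. Some agent initially voted for $b$ and no longer does, so some item for $a$ was disclosed. The last round with such a disclosure started at a bar of at least $h+1$ and lowered it by at most $q$. Later rounds only raised it. Thus $\theta\ge h+1-q\ge M-q$, and
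$$T-(n-1)M\ge-(n-1)q .$$
This proves (b). Symmetrically, a run that terminates with $b$ has $T\le(n-1)\theta$ and $\theta\le h+q\le M+q$, which proves (a). ∎

**Proof (Theorem 3).** Take $nk$ independent uniform draws from $E$, with $k$ for each agent. They are all distinct with probability at least $1-(nk)^2/m\to1$. Coupling the sets $E_i$ with these draws shows that the sets are disjoint with probability tending to $1$. By the central limit theorem, it also shows that $(z_i/\sqrt k)_{i\in N}$ converges in law to a vector $(G_i)_{i\in N}$ of independent $\mathcal N(\mu,1)$ variables.

Agent $i$ holds $(k\pm z_i)/2$ items for the two alternatives. So the assumption of Proposition 4 on the numbers of items holds with probability tending to $1$. If all $z_i$ are positive, or all are negative, deliberation terminates at once. If both signs occur we apply Proposition 4, noting that $(n-1)q/\sqrt k\to0$. Let
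$$W=\sum_i G_i-(n-1)\operatorname{med}(G_1,\dots,G_n).$$
The events $W=0$ and $G_i=0$ have probability zero. Hence $\Pr[\mathit{Vote}^*(n)=a]$ tends to
$$\mathrm{Acc}_n(\mu)=\Pr\big[\min_iG_i>0\big]+\Pr\big[\min_iG_i<0<\max_iG_i,\ W>0\big],$$
and $\Pr[\mathit{Vote}^*(n)=b]$ tends to the complementary probability. Moreover,
$$\big|\mathrm{Acc}_n(\mu)-\Pr[W>0]\big|\le2\Phi(\mu)^n.\tag{3}$$

Write $G_i=\mu+\xi_i$. Then $W=\mu+W_0$, where $W_0=\sum_i\xi_i-(n-1)\operatorname{med}(\xi_1,\dots,\xi_n)$ is symmetric about $0$. Bahadur's representation of the sample median [2] states that
$$\sqrt n\,\operatorname{med}(\xi_1,\dots,\xi_n)-\sqrt{\frac{\pi}{2n}}\sum_i\operatorname{sgn}\xi_i\to0$$
in probability. So $W_0/\sqrt n$ converges in law to a centered normal variable with variance
$$\operatorname{Var}\Big(\xi_1-\sqrt{\pi/2}\,\operatorname{sgn}\xi_1\Big)=1-2+\frac\pi2=\frac{\pi-2}{2}.$$

We need convergence of densities as well. The order statistics of the $\xi_i$ have a log-concave joint density, namely a multiple of the Gaussian density restricted to a convex cone. The variable $W_0$ is a non-zero linear function of them. Marginals of log-concave densities are log-concave [14], so $W_0/\sqrt n$ has a log-concave density $g_n$.

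Log-concave densities that converge in law to a continuous density converge to it uniformly [6, Proposition 2]. The limiting normal density has value $1/\sqrt{\pi(\pi-2)}$ at $0$. Therefore
$$\Pr[W>0]=\frac12+\int_{-\mu/\sqrt n}^{0}g_n(x)\,dx=\frac12+\frac{\mu}{\sqrt{\pi(\pi-2)\,n}}+o\big(n^{-1/2}\big).$$
Together with (3), this proves the theorem. ∎
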